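# Location of the Worst-case $\mathbf H_\infty$-norm of Undamped Structures with Interval Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** An undamped structure has masses and stiffnesses that vary independently in intervals, each entering through a rank-one term. It is connected to an arbitrary fixed linear system, and all disturbances and performance signals reach or leave it through its actuators and sensors. We determine how many parameters may have to lie strictly inside their intervals at the worst case of the closed-loop $\mathbf H_\infty$ norm. The answer is one if there is a single actuator or a single sensor, and three if there are two collocated actuator–sensor pairs. For every other arrangement, all the parameters may be needed. The same answers hold for robust stability. The first case is an edge theorem for a class of multiaffine families, and one additional dashpot can destroy it. With a single actuator, deciding whether the worst-case norm exceeds a given level is NP-complete.

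**Keywords:** Edge theorem, $\mathbf H_\infty$-norm, Mass-spring systems, Multiaffine uncertainty, Real structured singular value

## 1 Introduction

The systems studied here consist of an undamped *structure*

$$
M(q)\ddot\xi+K(q)\xi=Bf,\qquad v=C^T\xi, \tag{1.1}
$$

with $\xi(t)\in\mathbf R^n$, connected to a fixed *loop*

$$
\dot x_c=A_cx_c+B_c\begin{bmatrix}v\\ \dot v\\ w\end{bmatrix},\qquad
\begin{bmatrix}f\\ z\end{bmatrix}=C_cx_c+D_c\begin{bmatrix}v\\ \dot v\\ w\end{bmatrix}. \tag{1.2}
$$

All matrices are real. The vector $q$ ranges over a rectangle $\mathcal Q=[l_1,u_1]\times\cdots\times[l_m,u_m]$. Each $q_i$ is either a mass ($i\in\mathcal M$) or a stiffness:

$$
M(q)=M_0+\sum_{i\in\mathcal M}q_ia_ia_i^T,\qquad K(q)=K_0+\sum_{i\notin\mathcal M}q_ia_ia_i^T .
$$

Here $a_i\in\mathbf R^n$, the matrices $M_0$ and $K_0$ are symmetric, and $M(q)$ is positive definite on $\mathcal Q$.

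We call the columns of $B$ *actuators* and those of $C$ *sensors*. Without loss of generality both matrices have full column rank, and we write

$$
n_B=\operatorname{rank}B\ge1,\qquad n_C=\operatorname{rank}C\ge1,\qquad n_{BC}=\operatorname{rank}[B\ \ C].
$$

The loop contains the controller, any actuator and sensor dynamics, and the performance weights. Every force on the structure passes through $B$. In particular, a dashpot uses one actuator and one sensor.

Let $P_{\rm cl}(s,q)$ be the transfer matrix from $w$ to $z$. Put $\mathcal H(q)=\|P_{\rm cl}(\cdot,q)\|_\infty$ if the closed loop is stable (its state matrix is Hurwitz), and $\mathcal H(q)=\infty$ otherwise. For a compact set $\mathcal R\subseteq\mathcal Q$, define

$$
\mathcal H_{\max}(\mathcal R)=\max_{q\in\mathcal R}\mathcal H(q).
$$

Balemi and Balakrishnan [4] compute $\mathcal H_{\max}(\mathcal Q)$ by branch and bound. Their physical example, two masses and a spring under LQR feedback, has the form (1.1)–(1.2). Its worst case turns out to be a vertex of $\mathcal Q$, and they caution that this cannot be expected in general. We ask: *how far from a vertex can the worst case of such a system be?*

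Call $q_i$ *free* if $l_i<q_i<u_i$, and let $\mathcal Q^{(d)}$ be the set of points of $\mathcal Q$ with at most $d$ free coordinates. Thus $\mathcal Q^{(1)}$ is the union of the edges. Exactly one of the following cases holds:

- **(a)** $n_B=1$ or $n_C=1$;
- **(b)** $n_B=n_C=n_{BC}=2$;
- **(c)** $n_B\ge2$, $n_C\ge2$ and $n_{BC}\ge3$.

**Theorem 1.1** *For every structure (1.1) and every loop (1.2),*

$$
\mathcal H_{\max}(\mathcal Q)=\mathcal H_{\max}(\mathcal Q^{(1)})\ \text{ in case (a)},\qquad
\mathcal H_{\max}(\mathcal Q)=\mathcal H_{\max}(\mathcal Q^{(3)})\ \text{ in case (b)}.
$$

*In particular, stability on $\mathcal Q^{(1)}$, respectively $\mathcal Q^{(3)}$, implies stability on $\mathcal Q$.*

The theorem is sharp even for *mass-spring networks*. By this we mean point masses on a line, joined to each other and to the ground by springs of positive stiffness, with each actuator and each sensor attached to a single mass.

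**Theorem 1.2** *Fix any possible values of $n_B,n_C,n_{BC}$. Let $m=1$ in case (a), let $m=3$ in case (b), and let $m\ge1$ be arbitrary in case (c). There is a mass-spring network with these ranks, and with $m$ spring constants ranging over a cube $\mathcal Q$, such that:*

1. *For some loop, the system is stable on $\mathcal Q$ and the center is the only maximizer of $\mathcal H$. The ratio $\mathcal H_{\max}(\mathcal Q)/\mathcal H_{\max}(\partial\mathcal Q)$ can be made arbitrarily large by the choice of this loop.*
2. *For another loop, the center is the only point of $\mathcal Q$ at which the system is not stable.*

*Both conclusions also hold, for every $m$ and every $\delta>0$, for some network with one actuator, one sensor and one grounded dashpot of coefficient $\delta$, attached to three different masses.*

Counting the entries of the frequency response does not predict these answers. It would give $n$ for one actuator with $n$ sensors, and six for three collocated pairs.

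The edge theorem of Bartlett, Hollot and Huang [6] requires a characteristic polynomial that is affine in $q$. Ours is only multiaffine. For such families edge tests fail in general, and an unstable point can be isolated (see [1, 5, 10]). The exact test of Kraus, Anderson and Mansour [11] involves up to $m+1$ simultaneous polynomial equations, and the corner and edge conditions of Anderson *et al.* [2] are sufficient conditions that must be checked for each family. Exact testing sets are known for products of interval polynomials [7] and for polynomial matrices with independent entries [16], but their dimension grows with the number of factors or the size of the matrix. Numerical worst-case methods, global [4] or local [3], search the whole rectangle.

The closest results with a testing set of fixed dimension concern real interval matrices (Rohn [15]) and the structured singular value of a rank-one matrix (see [8]). Theorem 3.1 below extends the edge property from these two classes to all matrices whose imaginary part has rank at most one. To our knowledge, that extension and Theorems 1.1 and 1.2 are new.

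Throughout, $j=\sqrt{-1}$ and $e_i$ is the $i$th unit vector.

## 2 The Reduction to Faces

### 2.1 The reduction for real matrices

**Lemma 2.1** *Let $k\ge1$, and let $A(q)=A_0+\sum_iq_ig_ih_i^T$ be an $(N+k-1)\times N$ matrix, with $A_0$ and the vectors $g_i,h_i$ real. Suppose that $\Sigma=\{q\in\mathcal Q:\ker A(q)\ne0\}$ is nonempty.*

1. *$\Sigma$ meets $\mathcal Q^{(k)}$.*
2. *If $\Sigma$ does not meet $\mathcal Q^{(k-1)}$, then $\Sigma$ remains nonempty under all sufficiently small real perturbations of $A_0,g_i,h_i$.*

**Remark:** For $k=1$, part 1 is essentially the normal form of a singular interval matrix [15]. A related description of parametric solution sets is given in [13].

**Proof:** Choose $q^*\in\Sigma$ with the fewest free coordinates, and let $J$ be the set of their indices. If $J$ is empty there is nothing to prove.

Every nonzero $x\in\ker A(q^*)$ has $h_i^Tx\ne0$ for all $i\in J$, since otherwise $q_i$ could be moved to an endpoint without leaving $\Sigma$. It follows that the kernel is spanned by a single vector $x^*$.

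Let $G_J$ have the columns $g_i$, $i\in J$. We claim that $\ker[A(q^*)\ \ G_J]$ is spanned by $(x^*,0)$. If not, it contains a vector $(x,p)$ with $p\ne0$. Put

$$
q_i(t)=q_i^*+\frac{p_i}{h_i^T(tx^*+x)}\qquad\text{for } i\in J \text{ with } p_i\ne0,
$$

and leave the other coordinates unchanged. Let $t_0$ be the largest zero of these denominators. For $t>t_0$ we have $tx^*+x\ne0$ and

$$
A(q(t))(tx^*+x)=A(q^*)x+G_Jp=0 .
$$

The curve $q(t)$ tends to $q^*$ as $t\to\infty$ and is unbounded as $t\downarrow t_0$. It therefore meets the relative boundary of the face whose free coordinates are $J$. This contradicts the choice of $q^*$ and proves the claim.

Counting rows and columns now gives $1\ge|J|-k+1$, which is part 1.

In part 2 we have $|J|=k$, so $[A(q^*)\ \ G_J]$ has full row rank. After a small perturbation it has a kernel vector $(x,p)$ close to $(x^*,0)$. The point with $q_i=q_i^*+p_i/h_i^Tx$ for $i\in J$, and $q_i=q_i^*$ otherwise, lies in $\mathcal Q$ and satisfies $A(q)x=0$ for the perturbed data. ■

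### 2.2 The reduction for one complex channel

We call a square matrix function $F(q)$ a *one-channel family* if

$$
F(q)=\begin{bmatrix}R(q)&0\\ E(q)&E'\end{bmatrix},\qquad
\begin{bmatrix}R(q)\\ E(q)\end{bmatrix}=A_0+\sum_iq_ig_ih_i^T, \tag{2.1}
$$

where $R$ is $(N-1)\times N$ and $E'$ is a constant $(L+1)\times L$ matrix, $L\ge0$. The vectors $h_i$ and the first $N-1$ rows of $A_0$ and of the $g_i$ must be real. All other data may be complex.

**Proposition 2.2** *Let $F_t$, $0\le t\le1$, be one-channel families of fixed block sizes whose data depend continuously on $t$. Suppose that every $F_t$ is nonsingular on $\mathcal Q^{(1)}$ and that $F_0$ is nonsingular on $\mathcal Q$. Then every $F_t$ is nonsingular on $\mathcal Q$.*

**Proof:** Laplace expansion along the last $L$ columns gives

$$
\det F(q)=\det\begin{bmatrix}R(q)\\ \nu^TE(q)\end{bmatrix},
$$

where $\nu$ is the vector of suitably signed maximal minors of $E'$ (and $\nu=1$ if $L=0$). If $R(q)$ has full row rank, its complex kernel is spanned by a real vector. Hence $F(q)$ is singular if and only if at least one of the real matrices

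$$
R(q)^T,\qquad \begin{bmatrix}R(q)\\ \operatorname{Re}\,\nu^TE(q)\\ \operatorname{Im}\,\nu^TE(q)\end{bmatrix} \tag{2.2}
$$

has a nonzero kernel. Each has one more row than it has columns. Since the $h_i$ are real, each has the form required in Lemma 2.1, with $k=2$ and with data continuous in $t$.

Let $T$ be the set of $t$ for which $F_t$ is singular somewhere on $\mathcal Q$. It is closed, because $\mathcal Q$ is compact. If $t\in T$, one of the matrices (2.2) has a nonzero kernel somewhere on $\mathcal Q$ but nowhere on $\mathcal Q^{(1)}$. Part 2 of Lemma 2.1 then shows that $T$ is open in $[0,1]$. Since $0\notin T$, the set $T$ is empty. ■

### 2.3 The reduction for two collocated pairs

Let $Z(q)=Z_0+\sum_iq_i\theta_ia_ia_i^T$ be real and symmetric, and let $B$ be a real $n\times2$ matrix. A *hidden mode* at $q$ is a vector $\xi\ne0$ with $Z(q)\xi=0$ and $B^T\xi=0$. If one exists, it can be taken real. The *port behavior* at $q$ is

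$$
\mathcal L(q)=\{(f,B^T\xi):\ f\in\mathbf C^2,\ \xi\in\mathbf C^n,\ Z(q)\xi=Bf\}.
$$

**Proposition 2.3** *Suppose that there is no hidden mode on $\mathcal Q^{(3)}$. Then there is none on $\mathcal Q$, and for each $q^*\in\mathcal Q$ there is $q'\in\mathcal Q^{(3)}$ with $\mathcal L(q')=\mathcal L(q^*)$.*

**Proof:** The first assertion is Lemma 2.1 with $k=3$, applied to $[Z(q)\ \ B]^T$.

Since $q^*$ has no hidden mode, $Z(q^*)+jBB^T$ is invertible: the imaginary part of its quadratic form is $\|B^T\xi\|^2$. Thus $\det(Z(q^*)+\rho BB^T)$ is a nonzero polynomial in $\rho$, and it is nonzero for some real $\rho$. Replacing $Z$ by $Z+\rho BB^T$ preserves the hidden modes and transforms every $\mathcal L(q)$ by the same invertible map $(f,v)\mapsto(f+\rho v,v)$. So we may assume that $Z(q^*)$ is invertible. Put $S=B^TZ(q^*)^{-1}B$ and

$$
Y=\{q\in\mathcal Q:\ Z(q)\Xi=B \text{ and } B^T\Xi=S\text{ for some }\Xi\in\mathbf R^{n\times2}\}.
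$$

If $q\in Y$ and $Z(q)\xi=0$, then $B^T\xi=\Xi^TZ(q)\xi=0$, so $\xi=0$. Thus on $Y$ the matrix $Z(q)$ is invertible and $\mathcal L(q)=\mathcal L(q^*)$. The matrices $\Xi$ are bounded on $Y$, since otherwise a normalized limit would give a hidden mode. Hence $Y$ is compact.

Take a face of least dimension that meets $Y$, and suppose that its dimension is at least four. Then $Y$ meets it only in its relative interior. Let $q_1,\dots,q_4$ be among its free coordinates. By minimality, $\theta_1,\dots,\theta_4$ are nonzero. Choose a point of $Y$ in this face at which $q_1$ is largest, with corresponding matrix $\Xi$. At this point

$$
\frac{\partial}{\partial q_i}\,B^TZ(q)^{-1}B=-\theta_ir_ir_i^T,\qquad r_i=\Xi^Ta_i\in\mathbf R^2 .
$$

If $r_2,r_3,r_4$ were pairwise linearly independent, their three derivatives would span the symmetric $2\times2$ matrices. The implicit function theorem would then let us increase $q_1$ within $Y$ and within the face. So two of these vectors, say $r_2$ and $r_3$, are dependent. Choose a basis $p,p'$ of $\mathbf R^2$ with $r_2^Tp=r_3^Tp=0$.

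Now vary only $q_2$ and $q_3$, keeping $\Xi$ fixed. The identity $Z(q)\Xi p=Bp$ persists. At the starting point, the square matrix

$$
\begin{bmatrix}Z(q)&-Bp'\\ p'^TB^T&-p'^TSp'\end{bmatrix}
$$

annihilates $(\Xi p',1)$. By Lemma 2.1 with $k=1$, it has a real kernel vector $(\xi,\tau)\ne0$ at a point $q'$ where $q_2$ or $q_3$ is at an endpoint. Symmetry gives

$$
p^TB^T\xi=(\Xi p)^TZ(q')\xi=\tau\,p^TSp' .
$$

Together with the last row of the matrix, this yields $B^T\xi=\tau Sp'$. There is no hidden mode, so we may take $\tau=1$. The matrix $\Xi'$ defined by $\Xi'p=\Xi p$ and $\Xi'p'=\xi$ shows that $q'\in Y$. This contradicts the minimality of the face. ■

## 3 Worst-case Computations

### 3.1 $\mathcal H_{\max}$ for structures

At $s=j\omega$ the dynamic stiffness

$$
Z(q)=K(q)-\omega^2M(q)=K_0-\omega^2M_0+\sum_iq_i\theta_ia_ia_i^T,\qquad\theta_i\in\{1,-\omega^2\},
$$

is real and symmetric. This is where the absence of damping is used.

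**Proof of Theorem 1.1, case (a):** We may assume that $\lambda=\mathcal H_{\max}(\mathcal Q^{(1)})$ is finite. As in [9], close the performance channel by $w=\Theta z$, with $\Theta$ a complex matrix. At $s=j\omega$ the equations

$$
Z(q)\xi-Bf=0,\qquad v-C^T\xi=0,
$$

followed by those of (1.2), form a square system in $(\xi,f,v,x_c,z)$. Call its matrix $F_{\omega,\Theta}(q)$. The matrix $F_{\omega,0}(q)$ is singular exactly when $j\omega$ is a closed-loop eigenvalue. When it is nonsingular, $F_{\omega,\Theta}(q)$ is singular exactly when $I-P_{\rm cl}(j\omega,q)\Theta$ is.

If $n_B=1$, the first $n$ rows of $F_{\omega,\Theta}$ are $[Z(q)\ \ {-B}\ \ 0]$, so it is a one-channel family with $N=n+1$. If $n_C=1$, the first $n$ rows of its transpose are $[Z(q)\ \ {-C}\ \ 0]$, so the transpose is such a family. In either case Proposition 2.2 applies to continuous paths in $(\omega,\Theta)$.

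First take $\Theta=0$. For every $\omega$ the matrix is nonsingular on $\mathcal Q^{(1)}$. For large $\omega$ it is nonsingular on $\mathcal Q$, since the closed-loop eigenvalues are bounded there. Varying $\omega$, we conclude that no point of $\mathcal Q$ has an eigenvalue on the imaginary axis. As $\mathcal Q$ is connected and its edges are stable, all of $\mathcal Q$ is stable.

Next fix $\omega$ and any $\Theta$ with $\lambda\,\sigma_{\max}(\Theta)<1$, and use the path $t\Theta$. Every matrix on the path is nonsingular on $\mathcal Q^{(1)}$, and the first is nonsingular on $\mathcal Q$. Hence $I-P_{\rm cl}(j\omega,q)\Theta$ is nonsingular for all $q\in\mathcal Q$ and all such $\Theta$. This means that $\sigma_{\max}(P_{\rm cl}(j\omega,q))\le\lambda$. ■

**Proof of Theorem 1.1, case (b):** After absorbing a change of sensor coordinates into the loop, we have $C=B$. Assume that $\lambda=\mathcal H_{\max}(\mathcal Q^{(3)})$ is finite, and fix $\omega$ and $q^*\in\mathcal Q$. A hidden mode gives the closed-loop eigenvalue $j\omega$, so there is none on $\mathcal Q^{(3)}$. Let $q'$ be the point given by Proposition 2.3.

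At $s=j\omega$ the structure constrains the loop only through $(f,v)\in\mathcal L(q)$, and $(f,v)$ determines $\xi$. Therefore $j\omega$ is not an eigenvalue at $q^*$, and $P_{\rm cl}(j\omega,q^*)=P_{\rm cl}(j\omega,q')$. Since $\omega$ and $q^*$ were arbitrary, connectedness gives stability on $\mathcal Q$, and $\mathcal H\le\lambda$ there. ■

In the two-mass example of [4] we have $n_B=1$. Its worst case therefore lies on one of the twelve edges, for either of the LQR designs considered there and for any other controller of the form (1.2).

### 3.2 $\mathcal H_{\max}$ for systems in standard form

The edge property does not depend on a mechanical interpretation. Consider the standard form of [4],

$$
P_{\rm cl}(q)=P_{zw}+P_{zu}\Delta(I-P_{yu}\Delta)^{-1}P_{yw},
$$

with nonrepeated parameters, so that $\Delta=\operatorname{diag}(q_1,\dots,q_m)$.

**Theorem 3.1**

1. *Let $P\in\mathbf C^{m\times m}$ satisfy $\operatorname{rank}\operatorname{Im}P\le1$, and suppose that $I-P\Delta$ is singular for some real $q$. Then the smallest cube $[-\rho,\rho]^m$ containing such a point has one on an edge. That is, the real structured singular value of $P$ is attained on an edge.*
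2. *Suppose that the standard form is well-posed and stable on $\mathcal Q$, and that*
$$
\operatorname{rank}\,[\operatorname{Im}P_{yu}(j\omega)\ \ \operatorname{Re}P_{yw}(j\omega)\ \ \operatorname{Im}P_{yw}(j\omega)]\le1
$$
*for all but finitely many $\omega$. Then $\mathcal H_{\max}(\mathcal Q)=\mathcal H_{\max}(\mathcal Q^{(1)})$.*

**Proof:** For part 1, choose a real orthogonal $O$ such that the first $m-1$ rows of $OP$ are real. The one-channel families $O(I-tP\Delta)$ are nonsingular on the whole cube for $t<1$. If the family with $t=1$ were nonsingular on the edges, Proposition 2.2 would make it nonsingular on the cube, a contradiction.

For part 2, fix a frequency at which the rank condition holds and $j\omega$ is not an open-loop eigenvalue. Choose a real orthogonal $O$ such that the first $m-1$ rows of $O\operatorname{Im}P_{yu}$ and of $OP_{yw}$ vanish. Then

$$
\begin{bmatrix}O(I-P_{yu}\Delta)&-OP_{yw}\Theta\\ -P_{zu}\Delta&I-P_{zw}\Theta\end{bmatrix}
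$$

is a one-channel family with $N=m$ and $h_i=e_i$. Its determinant is $\pm\det(I-P_{yu}\Delta)\det(I-P_{\rm cl}\Theta)$, and the first factor does not vanish on $\mathcal Q$. The path $t\Theta$ of Section 3.1 gives $\sigma_{\max}(P_{\rm cl}(j\omega,q))\le\mathcal H_{\max}(\mathcal Q^{(1)})$. Continuity covers the excluded frequencies. ■

A complex rank-one matrix satisfies the hypothesis of part 1 after a diagonal unitary similarity that makes its left factor real. Such a similarity commutes with $\Delta$.

### 3.3 $\mathcal H_{\rm minmax}$ and $\mathcal H_{\min}$

In the minmax problem of [4], Theorem 1.1 applies to each fixed design. If every design gives a system of case (a), or of case (b), the inner maximization can be restricted to $\mathcal Q^{(1)}$, or $\mathcal Q^{(3)}$, however the design parameters enter.

There is no such reduction for the minimum of $\mathcal H$. Take $M=I$ and $K=\operatorname{diag}(q)$ with disjoint positive intervals, let $B=C$ be the vector of ones, and put $f=w-\dot v$. This system is stable on $\mathcal Q$. Let $z$ be the difference between $v$ and the output of a copy of the system, driven by $w$, whose parameters are fixed at the center. The poles of $\sum_i(s^2+q_i)^{-1}$ determine $q$, so $\mathcal H$ vanishes only at the center.

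### 3.4 Computational issues

In case (a), the branch and bound algorithm of [4] may be started from the list of the $m2^{m-1}$ edges, after which it only bisects intervals. The next theorem shows that each of these subproblems is tractable, but that the problem as a whole remains hard. It is proved in the appendix.

**Theorem 3.2** *For rational data in case (a) or (b) and rational $\lambda\ge0$, deciding whether $\mathcal H_{\max}(\mathcal Q)>\lambda$ is in NP. It can be done in time $2^m$ times a polynomial in the input length. The problem is NP-hard already for $n_B=1$, $n_C=2$ and systems that are stable on $\mathcal Q$.*

## 4 Examples

The examples of this section prove Theorem 1.2. We use the filters

$$
U(s)=\frac{s-1}{s+1},\qquad V(s)=\frac{2\zeta s}{s^2+2\zeta s+1}\quad(\zeta>0).
$$

They satisfy $U(j)=j$, $V(j)=1$ and, for $\omega>0$,

$$
|V(j\omega)|^{-2}=1+\frac{(\omega-1/\omega)^2}{4\zeta^2}\ \ge\ 1+\frac{(\omega-1)^2}{4\zeta^2}. \tag{4.1}
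$$

### 4.1 A loop that selects one frequency

**Lemma 4.1** *Let a plant have a strictly proper transfer matrix $H(s,q)$ from $f$ to $v$, with state matrix affine in $q$ and constant input and output matrices. Suppose that at $q=0$ it is stabilizable and detectable and does not have the eigenvalue $j$. Put $X(q)=H(j,q)-H(j,0)$. Suppose that for some complex matrix $D$, complex vectors $\beta,\gamma$ and $c_0>0$, the function*

$$
\psi(q)=1+\gamma^TX(q)(I-DX(q))^{-1}\beta \tag{4.2}
$$

*satisfies $|\psi(q)|^2\le1-c_0\|q\|^2$ near $q=0$. Then conclusions 1 and 2 of Theorem 1.2 hold on every sufficiently small cube centered at $0$, with scalar $w$ and $z$.*

**Proof:** Precede the plant by the filter $(s^2+1)(s+1)^{-2}I$. At $q=0$ the cascade is stabilizable and detectable, so it has a stabilizing output feedback. Apply this feedback, and add a new input $f'$ to $f$, after the filter. For small $q$ the resulting system is stable. Its transfer matrix $H'(s,q)$ from $f'$ to $v$ satisfies $H'(j,q)=H(j,q)$, because the filter vanishes at $j$.

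Replace every entry $x+jy$ of $D,\beta,\gamma$ by $x+yU(s)$. This gives stable real-rational $\hat D,\hat\beta,\hat\gamma$. Include in the loop a copy of the stabilized nominal system, and set

$$
\tilde v=v-H'(s,0)f',\qquad f'=\hat D\tilde v+\hat\beta w,\qquad z=V(s)(w+\hat\gamma^T\tilde v).
$$

At $q=0$ the difference between the states of the system and of its copy decays autonomously, so the closed loop is stable. It remains stable on a small cube, which does not depend on $\zeta$. We have $P_{\rm cl}=V\hat\psi$, where $\hat\psi$ does not depend on $\zeta$, $\hat\psi(s,0)=1$ and $\hat\psi(j,q)=\psi(q)$.

On this cube, the resolvent of the state matrix of $\hat\psi$ is uniformly bounded on the imaginary axis. Hence $\partial_\omega|\hat\psi(j\omega,q)|^2$ is Lipschitz in $q$, uniformly in $\omega$. It vanishes at $q=0$, so it is bounded in modulus by $c_1\|q\|$ for some $c_1$. Therefore

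$$
|\hat\psi(j\omega,q)|^2\le1-c_0\|q\|^2+c_1\|q\|\,|\omega-1|
\le1-\frac{c_0}2\|q\|^2+\frac{c_1^2}{2c_0}(\omega-1)^2 .
$$

Choose $\zeta$ with $2\zeta^2c_1^2\le c_0$. By (4.1), $|P_{\rm cl}(j\omega,q)|<1$ for $q\ne0$ and $\omega>0$. Since $P_{\rm cl}$ vanishes at $0$ and $\infty$, we obtain $\mathcal H(q)<1=\mathcal H(0)$ for $q\ne0$.

Finally put $w=w'+\kappa z$ with $0\le\kappa\le1$, and regard $w'$ as the input. For $q\ne0$, the small gain theorem gives stability, with norm at most $\mathcal H(q)/(1-\kappa\mathcal H(q))$. This is bounded on $\partial\mathcal Q$ uniformly in $\kappa$. At $q=0$ the transfer function is

$$
\frac{2\zeta s}{s^2+2\zeta(1-\kappa)s+1}.
$$

For $\kappa<1$ it has norm $1/(1-\kappa)$ and the closed loop is stable, which gives conclusion 1. For $\kappa=1$ it has poles at $\pm j$, which gives conclusion 2. ■

Every function $1/(1-\gamma^TX\beta)$ has the form (4.2), with $D=\beta\gamma^T$.

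### 4.2 Mass-spring networks

We specify a network by its compliance at $\omega=1$. Let $W$ and $W'$ be real symmetric matrices with zero diagonal. For small $\eta>0$ put

$$
G=I+\eta W+\eta^2W',\qquad M=\operatorname{diag}(1,\dots,n),\qquad K(q)=G^{-1}+M+\sum_{i=1}^mq_ie_ie_i^T. \tag{4.3}
$$

Then

$$
G^{-1}=I-\eta W+\eta^2(W^2-W')+O(\eta^3). \tag{4.4}
$$

The row sums of $K(q)$ are positive for small $\eta$ and $q$. So if the off-diagonal entries of $G^{-1}$ are negative, (4.3) is a mass-spring network, and $q_i$ changes the spring from mass $i$ to the ground.

The nominal mode shapes are the eigenvectors of $GM=M+\eta WM+O(\eta^2)$, whose eigenvalues are simple. For $p\ne k$, the eigenvector near $e_k$ has $p$th entry $\eta W_{pk}k/(k-p)+O(\eta^2)$. If row $p$ of $W$ has no off-diagonal zero, then every mode moves mass $p$. In that case the nominal network is controllable from a force on this mass and observable from its position.

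In this subsection $n=m+n_{BC}$ and $W'=0$. The actuators and sensors are placed on the last $n_{BC}$ masses so as to give the prescribed ranks. All off-diagonal entries of $W$ are positive, and those not specified equal $1$. Thus we have a network that meets the assumptions on the plant in Lemma 4.1, and it remains to find $\psi$. We write $t_i=i$ for $1\le i\le m$.

**Case (a), $m=1$.** Any entry $X_0$ of $X$ is real and equals $-\eta^2q+O(q^2)$. Take $\psi=1/(1+jX_0)$.

**Case (b), $m=3$.** Let $a,a'$ be the two masses carrying the actuators and sensors, and put $W_{ia}=1$, $W_{ia'}=t_i$. Then $X$ is real and symmetric, and

$$
X(q)=-\eta^2\sum_{i=1}^3q_i\begin{bmatrix}1&t_i\\ t_i&t_i^2\end{bmatrix}+O(\|q\|^2).
$$

The three matrices are independent, so $\sigma_{\max}(X(q))$ is at least a positive multiple of $\|q\|$ near $0$. With $p=(1,j)^T/\sqrt2$, take

$$
\psi=p^*(I+jX)^{-1}p=1-jp^*X(I+jX)^{-1}p .
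$$

By symmetry $\psi=\frac12\operatorname{tr}(I+jX)^{-1}$. Hence $|\psi|\le\frac12\big(1+(1+\sigma_{\max}(X)^2)^{-1/2}\big)$, which gives the required estimate.

**Case (c), any $m$.** There are a pair of actuated masses and a pair of sensed masses that are not the same pair. Label them $\{a,a'\}$ and $\{c,c'\}$, with $a\notin\{c,c'\}$ and $c\notin\{a,a'\}$. We allow $a'=c'$. For distinct $i,k\le m$ put

$$
W_{ia}=1,\quad W_{ia'}=W_{ic'}=t_i,\quad W_{ic}=t_i^2,\quad
W_{ik}=\frac{2\sigma_i\sigma_k}{(t_i-t_k)^2},\quad\text{where }\sigma_i=t_i+t_i^3 .
$$

Let $\Gamma=G$, $\beta=(e_a+je_{a'})/\eta$ and $\gamma=(e_c+je_{c'})/\eta$. Put $r=\Gamma\beta$ and $\ell=\Gamma\gamma$. Since $\beta$ is supported on actuated masses and $\gamma$ on sensed masses, the function

$$
\begin{aligned}
\phi(q)&=\gamma^T\Big[\Big(\Gamma^{-1}+\sum_iq_ie_ie_i^T\Big)^{-1}-\Gamma\Big]\beta\\
&=-\sum_i\ell_ir_iq_i+\sum_{i,k}\ell_i\Gamma_{ik}r_k\,q_iq_k+O(\|q\|^3)
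\end{aligned}\tag{4.5}
$$

equals $\gamma^TX(q)\beta$ when the two vectors are restricted to those masses.

For $i\le m$ we have $r_i=1+jt_i$ and $\ell_i=t_i^2+jt_i$. Consequently

$$
\ell_ir_i=j\sigma_i,\qquad\operatorname{Re}(\ell_ir_k+\ell_kr_i)=(t_i-t_k)^2 .
$$

The linear terms and the terms in $q_i^2$ in (4.5) are purely imaginary, so

$$
\operatorname{Re}\phi=\eta\Big[(\sigma^Tq)^2-\sum_i\sigma_i^2q_i^2\Big]+O(\|q\|^3),\qquad
|\phi|^2=(\sigma^Tq)^2+O(\|q\|^3).
$$

It follows that

$$
|1-2\eta\phi(q)|^2=1+4\eta^2\sum_i\sigma_i^2q_i^2+O(\|q\|^3). \tag{4.6}
$$

Lemma 4.1 now applies to $\psi=1/(1-2\eta\phi)$.

### 4.3 A network with one dashpot

Let $n=m+3$. Call the last three masses $a,b,c$, and attach the actuator to $a$, the dashpot to $b$ and the sensor to $c$. Put $\varphi=\arctan\delta$ and, for distinct $i,k\le m$,

$$
\sigma_i=t_i+t_i^{-1}+2\cos\varphi,\qquad \pi_{ik}=\frac{(t_i-t_k)^2}{t_it_k}\sin\varphi .
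$$

In (4.3) take

$$
\begin{gathered}
W_{bp}=1\ \ (p\ne b),\qquad W_{ac}=1,\qquad W_{ik}=2\sigma_i\sigma_k/\pi_{ik},\qquad W_{ia}=W_{ic}=0,\\
W'_{ia}=1+t_i^{-1}\cos\varphi,\qquad W'_{ic}=1+t_i\cos\varphi .
\end{gathered}
$$

The entries of $W'$ not determined by these and by symmetry are zero. Since $(W^2)_{ia}=(W^2)_{ic}=1$, equation (4.4) shows that all off-diagonal entries of $G^{-1}$ are negative for small $\eta$. Every mode moves mass $b$, so the nominal network with its dashpot is stable.

At $s=j$ its compliance is

$$
\Gamma=(G^{-1}+j\delta e_be_b^T)^{-1}=G-\vartheta\,Ge_be_b^TG,\qquad
\vartheta=\frac{j\delta}{1+j\delta}=1-e^{-j\varphi}\cos\varphi .
$$

Use (4.5) with this $\Gamma$, with $\beta=e_a/(\eta^2\cos\varphi)$ and with $\gamma=-je^{j\varphi}e_c/(\eta^2\cos\varphi)$. For $i\le m$ we obtain, exactly,

$$
r_i=t_i^{-1}+e^{-j\varphi},\qquad\ell_i=-j(1+t_ie^{j\varphi}).
$$

Hence $\ell_ir_i=-j\sigma_i$ and $\operatorname{Re}(\ell_ir_k+\ell_kr_i)=\pi_{ik}$. Moreover, $\Gamma_{ik}=G_{ik}-\vartheta\eta^2$ for all $i,k\le m$. The calculation leading to (4.6) is therefore unchanged, except that the coefficients of the quadratic form in (4.6) acquire errors of order $\eta^3$. Fix $\eta$ so small that this form is positive definite, and apply Lemma 4.1. This completes the proof of Theorem 1.2. ■

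## 5 Conclusions

For undamped structures with independent rank-one parameters, the ranks $n_B$, $n_C$ and $n_{BC}$ determine which faces of the parameter rectangle suffice for every loop:

- With one actuator or one sensor, the edges suffice, whatever the size of the structure or the order of the controller.
- With two collocated pairs, the three-dimensional faces suffice and can be necessary.
- Otherwise, even the whole boundary can fail to reveal an instability.

The counterexamples use fully connected networks, small parameter ranges and specially tuned loops. We have not determined what happens in case (c) for restricted classes such as chains with static feedback, nor whether the decision problem in case (c) belongs to NP.

## A Proof of Theorem 3.2

### A.1 Upper bounds

By Theorem 1.1 it suffices to examine the faces of dimension at most three, of which there are $O(m^32^m)$. Fix one of them. Let $\chi(s,q)$ be the determinant of the closed-loop equations of Section 3.1, written at a general complex $s$ with $\Theta=0$. Up to sign, it is $\det M(q)$ times the characteristic polynomial. By Cramer's rule, $\Pi=\chi P_{\rm cl}$ is a polynomial matrix.

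The face contains a point with $\mathcal H(q)>\lambda$ if and only if, for some $q$ in it, one of the following holds:

- $\chi(s,q)=0$ for some $s$ with $\operatorname{Re}s\ge0$;
- $\det(\mu^2|\chi|^2I-\Pi^*\Pi)=0$ at $s=j\omega$, for some real $\omega$ and some $\mu>\lambda$.

These are existential sentences in at most five real variables. Their polynomials have polynomial degree and bit length, and can be computed in polynomial time by interpolation. Existential sentences over the reals in a fixed number of variables are decidable in time polynomial in the number, degree and bit length of the polynomials [14]. Guessing the face gives membership in NP, and enumerating the faces gives the time bound.

### A.2 Hardness

We reduce from the maximum cut problem, as Poljak and Rohn [12] do for interval matrices. Let $L$ be the Laplacian of a graph on $N$ vertices whose maximum cut has size $k^*$. Since $L$ is positive semidefinite,

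$$
\max_{x,y\in[-\rho,\rho]^N}|y^TLx|=4\rho^2k^* .
$$

Put $n=N+2$ and $M=\operatorname{diag}(1,\dots,n)$. Let $b$ be the vector of ones, $c=e_{N+1}-e_{N+2}$ and $d_i=\sum_kL_{ik}e_k+c/2$. For $q=(x,y)\in[-\rho,\rho]^{2N}$ take

$$
K(q)=M+I+E,\qquad E=\sum_{i=1}^Nx_ie_ie_i^T+\sum_{i=1}^Ny_id_id_i^T .
$$

Then $\|E\|\le\rho\alpha$, where $\alpha=N+\sum_i\|d_i\|^2$. Take $B=b$, $C=[b\ \ c]$ and

$$
f=w-b^T\dot\xi,\qquad z=V(s)(1+nU(s))\,c^T\xi .
$$

Write $P_{\rm cl}=V(s)g(s,q)$.

Let $A(q)$ be the state matrix of the structure with this feedback. At $q=0$ the natural frequencies are distinct and $b$ has no zero entry, so $A(0)$ is Hurwitz. The solution $P$ of $A(0)^TP+PA(0)=-I$ is rational and computable in polynomial time. Put

$$
\rho=\min\Big\{\frac1{4\alpha\operatorname{tr}P},\ \frac1{4n\alpha^3}\Big\}.
$$

Then $A(q)^TP+PA(q)\preceq-I/2$ on $\mathcal Q$. So the system is stable there, and $\|(j\omega I-A(q))^{-1}\|\le4\operatorname{tr}P$. This yields, in polynomial time, a rational bound $\Lambda$ on $|\partial_\omega g(j\omega,q)|$ valid for all $\omega$ and all $q\in\mathcal Q$. By (4.1),

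$$
|g(j,q)|\le\mathcal H(q)\le|g(j,q)|+2\zeta\Lambda .
$$

We choose $\zeta=\rho^2/(4\Lambda)$.

The nominal compliance at $s=j$ is $\Gamma=(I+jbb^T)^{-1}$, and $\|\Gamma\|\le1$. The vectors $c$ and $d_i$ are orthogonal to $b$, so $\Gamma$ fixes them, while $\Gamma b=b/(1+jn)$. Also $Eb=\sum_ix_ie_i$ and $Ec=\sum_iy_id_i$. In the Neumann series of

$$
g(j,q)=(1+jn)\,c^T(\Gamma^{-1}+E)^{-1}b,
$$

the terms of orders zero and one therefore vanish, and the term of order two is $y^TLx$. The remainder is at most $2\|b\|\,\|c\|(\rho\alpha)^3\le\rho^2/2$ in modulus. Altogether,

$$
|\mathcal H_{\max}(\mathcal Q)-4\rho^2k^*|\le\rho^2 .
$$

For an integer $k\ge1$, the graph thus has a cut of size at least $k$ if and only if $\mathcal H_{\max}(\mathcal Q)>(4k-2)\rho^2$. ■

## References

[1] J. Ackermann, H. Z. Hu and D. Kaesbauer. Robustness analysis: a case study. *IEEE Trans. Automatic Control* 35, 1990.

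[2] B. D. O. Anderson, F. Kraus, M. Mansour and S. Dasgupta. Easily testable sufficient conditions for the robust stability of systems with multilinear parameter dependence. *Automatica* 31:25–40, 1995.

[3] P. Apkarian, M. N. Dao and D. Noll. Parametric robust structured control design. arXiv:1405.4202.

[4] S. Balemi and V. Balakrishnan. Global optimization of $\mathbf H_\infty$-norm of parameter-dependent linear systems. Report 91-15, Automatic Control Laboratory, ETH Zürich.

[5] B. R. Barmish, M. Fu and S. Saleh. Stability of a polytope of matrices: counterexamples. *IEEE Trans. Automatic Control* 33, 1988.

[6] A. C. Bartlett, C. V. Hollot and L. Huang. Root locations of an entire polytope of polynomials: it suffices to check the edges. *Math. Control Signals Systems* 1, 1988.

[7] H. Chapellat, L. H. Keel and S. P. Bhattacharyya. Extremal robustness properties of multilinear interval systems. *Automatica* 30:1037–1042, 1994.

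[8] J. Chen, M. K. H. Fan and C. N. Nett. Structured singular values and stability analysis of uncertain polynomials, parts 1 and 2. *Systems & Control Letters* 23, 1994.

[9] J. C. Doyle, J. E. Wall and G. Stein. Performance and robustness analysis for structured uncertainty. *Proc. IEEE Conf. Decision and Control*, 1982.

[10] A. M. Holohan and M. G. Safonov. Some counterexamples in robust stability theory. *Systems & Control Letters* 21, 1993.

[11] F. J. Kraus, B. D. O. Anderson and M. Mansour. Robust stability of polynomials with multilinear parameter dependence. *Int. J. Control* 50:1745–1762, 1989.

[12] S. Poljak and J. Rohn. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems* 6, 1993.

[13] E. D. Popova and W. Krämer. Visualizing parametric solution sets. *BIT* 48, 2008.

[14] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, part I. *J. Symbolic Computation* 13, 1992.

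[15] J. Rohn. Interval matrices: singularity and real eigenvalues. *SIAM J. Matrix Anal. Appl.* 14, 1993.

[16] L. Wang, Z. Wang, L. Zhang and W. Yu. Edge theorem for multivariable systems. arXiv:math/0211014.
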